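# A sharp bound on the β-mixing coefficient of the zeros of the Gaussian entire function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the β-mixing coefficient between the restrictions of the zero set of the planar Gaussian entire function to two Borel sets at distance more than one, only one of which needs to have finite area. We deduce that, for each fixed $0<p<\infty$, the coefficient $\beta_{p,\infty}(r)$ has exact order $r^4e^{-r^2}$ as $r\to\infty$. We also show that the zeros outside a disc of large radius $L$ influence those inside up to a depth of order $\sqrt{\log L}$.

## 1. Introduction

The β-mixing coefficient [18] of a point process measures, in total variation, how far its restrictions to two regions are from being independent. When it is small, Berbee's lemma [3] allows one to replace these restrictions by independent ones, whatever statistic is then computed. Limit theorems often require one of the regions to have infinite volume, as in Bolthausen's central limit theorem [5] and its statistical applications [6]. For determinantal processes, α-mixing bounds of this kind follow from negative association [16]. Poinas [15] bounded the coefficients $\beta_{p,q}(r)$ of a point process by a series involving all its intensity functions. He deduced the optimal rate in $r$ for a class of determinantal processes, and pointed out that his bound does not reach the case $q=\infty$.

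We settle this case for the zeros of the Gaussian entire function, which are, together with determinantal processes, a basic model of repulsive random points [10]. Two forms of weak dependence are known for them. Nazarov and Sodin [12] proved that their intensity functions factorize at large distances, with constants depending on the order; this leads to the limit theory of [4]. Nazarov, Sodin and Volberg [13] showed that on well separated sets the function is a small perturbation of independent copies of itself. This makes the zeros close to independent ones but not equal to them, so it gives no bound in total variation.

There are real obstacles to such a bound. The function is determined by its values on any disc, so it does not mix. Its zeros are neither positively nor negatively associated, since their truncated pair correlation changes sign. Moreover, Ghosh and Peres [8] proved that the zeros outside a disc determine the number and the sum of the zeros inside, however large the disc is. We show that nevertheless
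$$\beta_{p,\infty}(r)\asymp r^4e^{-r^2}\qquad(r\to\infty)$$
for every fixed $0<p<\infty$, with an upper bound that is polynomial in $p$. To our knowledge, no rate was previously available for this coefficient.

The proof interpolates between two equal and two independent copies of the function. Gaussian interpolation is classical [14], and was used to prove mixing of topological events in [2]. Here it becomes a fourth order equation for the joint density of the zeros. We integrate by parts by moving each zero together with a second zero, chosen between the two regions, so that their sum is unchanged. That such moves preserve absolute continuity goes back to [8] and [7]. The resulting terms are localized with the lower differences used in [15].

Section 2 gathers the definitions, some Gaussian estimates and the interpolation formula. The main inequality is proved in Section 3. In Section 4 we derive the mixing rate, show that it is optimal, and treat a disc and its exterior.

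## 2. Preliminaries

### 2.1. The Gaussian entire function and its intensities

We write $\mu$ or $dx$ for the Lebesgue measure on $\mathbb C$, $D(x,\rho)$ for an open disc, $D_\rho=D(0,\rho)$, and $Z(f)$ for the zeros of $f$ with multiplicities. The letters $C,c$ denote positive absolute constants that may change from line to line.

The functions $e_k(z)=z^k/\sqrt{k!}$ form an orthonormal basis of the space of entire functions with scalar product $\langle f,g\rangle=\frac1\pi\int f\bar g\,e^{-|x|^2}dx$. The Gaussian entire function is $F_\infty=\sum_{k\ge0}\zeta_ke_k$, where the $\zeta_k$ are independent standard complex Gaussians. Our point process is $X=Z(F_\infty)$.

For $x\in\mathbb C$ and $f$ entire, put
$$f_x(y)=f(x+y)e^{-\bar xy-|x|^2/2},\qquad f^{[j]}(x)=f_x^{(j)}(0).$$
The map $f\mapsto f_x$ is unitary, so $X$ is stationary. It is also isotropic. Subharmonicity of $|f_x|^2$ gives
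$$|f^{[0]}(x)|^2\le C\int_{D(x,1)}|f^{[0]}(y)|^2dy,\tag{1}$$
and at a simple zero $x$ of $f$ we have
$$f^{[1]}(x)=f'(x)e^{-|x|^2/2},\qquad \frac{f^{[2]}(x)}{2f^{[1]}(x)}=\frac{f''(x)}{2f'(x)}-\bar x.\tag{2}$$

The first two intensity functions of $X$ are [9, 10]
$$\rho_1=\frac1\pi,\qquad \rho_2(z,w)=\frac{(\sinh^2a+a^2)\cosh a-2a\sinh a}{\pi^2\sinh^3a},\quad a=\frac{|z-w|^2}2 .$$
Hence, as $|z-w|\to\infty$,
$$\rho_2(z,w)-\rho_1^2\sim\pi^{-2}\kappa(z,w)^2,\qquad\text{where }\ \kappa(z,w):=|z-w|^2e^{-|z-w|^2/2}.\tag{3}$$
We also use the following estimate of Sodin and Tsirelson [17]:
$$\mathbb P\big(|X\cap D_\rho|\le\tfrac34\rho^2\big)\le e^{-c\rho^4}\qquad(\rho\ge1).\tag{4}$$

### 2.2. Mixing

Let $X'$ be an independent copy of $X$. For disjoint Borel sets $A,B$, let $\beta(A,B)\in[0,1]$ be the total variation distance between the laws of $(X\cap A,X\cap B)$ and $(X\cap A,X'\cap B)$. Set
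$$\beta_{p,q}(r)=\sup\{\beta(A,B):\mu(A)\le p,\ \mu(B)\le q,\ \operatorname{dist}(A,B)>r\}.$$
The coefficient $\beta(A,B)$ is monotone in both sets and continuous along increasing unions. Since $\mathbb P(X\cap A_0\neq\emptyset)\le\mu(A_0)/\pi$,
$$\beta(A\cup A_0,B)\le\beta(A,B)+\mu(A_0).\tag{5}$$
For disjoint $A_1,\dots,A_m$, the triangle inequality gives
$$d_{TV}\Big(\mathrm{law}\big((X\cap A_j)_{j}\big),\ \bigotimes_j\mathrm{law}(X\cap A_j)\Big)\le\sum_j\beta\Big(A_j,\bigcup_{l>j}A_l\Big).\tag{6}$$

When $A,B$ are bounded and open, we call *test function* a function of two configurations of the form
$$\Phi(\omega,\omega')=\varphi\Big(\sum_\omega g_1,\dots,\sum_\omega g_m,\sum_{\omega'}g'_1,\dots,\sum_{\omega'}g'_m\Big)$$
such that $|\Phi|\le1$ and $\Phi(\emptyset,\cdot)=0$. Here $g_j\in C_c^\infty(A)$, $g_j'\in C_c^\infty(B)$, and $\varphi$ is smooth with bounded derivatives. These linear statistics generate the σ-algebras of the two restrictions, and subtracting $\Phi(\emptyset,\omega')$ does not change the difference below. Therefore
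$$\beta(A,B)\le\sup_\Phi|\mathbb E\Phi(X,X)-\mathbb E\Phi(X,X')|.\tag{7}$$

### 2.3. Correlated polynomials

For complex $t$ with $|t|\le1$, let $(\zeta_k,\eta_k)$ be, under $\mathbb P_t$, independent circular complex Gaussian pairs with unit variances and $\mathbb E_t\zeta_k\bar\eta_k=t$. Define
$$F=e_n+\sum_{k<n}\zeta_ke_k,\qquad G=e_n+\sum_{k<n}\eta_ke_k,$$
and write $\mathbb E_t\Phi$ for $\mathbb E_t\Phi(Z(F),Z(G))$. By Hurwitz's theorem, for a test function $\Phi$ the limit
$$u_\Phi(t)=\lim_{n\to\infty}\mathbb E_t\Phi$$
exists and is continuous in $t$, with $u_\Phi(1)=\mathbb E\Phi(X,X)$ and $u_\Phi(0)=\mathbb E\Phi(X,X')$. It depends only on $|t|$, because multiplying a function by a constant of modulus one does not move its zeros.

**Convention.** In all lemmas, $r$ exceeds a large absolute constant. Marked points and discs lie in a fixed bounded set, and $n$ is large depending on this set and on $r$. The means and covariances of $F$, $G$ and their derivatives converge on this set, uniformly in $t$. The constants $C,c$ never depend on the set or on $n$.

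A *pinning* of $\mathbb P_t$ is its conditional law given $\ell=y$, where $\ell$ is a standard complex Gaussian vector of dimension at most $8$, linear in $(\zeta,\eta)$, and $|y|\le1$.

**Lemma 2.1.** *There is an absolute constant $c_0>0$ such that every pinning $\mathbb P'$ has the following properties.*

*(i) If $Y$ is a polynomial of degree at most two in $\zeta,\eta,\bar\zeta,\bar\eta$, then $\|Y\|_{L^m(\mathbb P')}\le C_m\|Y\|_{L^1(\mathbb P_t)}$ for all $m<\infty$.*

*(ii) The $\mathbb P'$-probability that $F$ has at most $c_0r^2$ zeros in a given disc of radius $r/40$ is at most $e^{-cr^4}$. The same holds for $G$.*

*Proof.* (i) Write $Y=Y(\ell,\ell^\perp)$ with $\ell^\perp$ Gaussian and independent of $\ell$. Equivalence of norms in finite dimension gives $|Y(y,\ell^\perp)|\le C\,\mathbb E_t[|Y|\mid\ell^\perp]$. We conclude because all moments of a Gaussian polynomial of degree two are equivalent, with constants independent of the number of variables [11, Chapter 5].

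(ii) Write $F=F^0+\sum_j\ell_jk_j$ with $F^0$ independent of $\ell$. By Bessel's inequality, the deterministic functions $k_j$ satisfy $\|k_j\|\le1$. The given disc contains a large fixed number of disjoint discs of radius $2c_1r$, for a small absolute $c_1$. By (1) and the pigeonhole principle, it therefore contains a disc $D'$ of radius $c_1r$ on which $\sum_j|k_j^{[0]}|^2\le1/4$. On $D'$ the variance of $(F^0)^{[0]}$ is at least $1/2$.

Choose a smooth $g$ with $0\le g\le1_{D'}$ and $\int|\Delta g|\le C$, equal to $1$ on the concentric disc of half the radius. Put
$$N(f)=\sum_{Z(f)}g=\frac1{2\pi}\int\Delta g\,\log|f|,\qquad F^y=F^0+\sum_jy_jk_j .$$
We have $\big|\log|a|-\log|a'|\big|\le|a-a'|(|a|^{-1}+|a'|^{-1})$, and $\mathbb E|a|^{-1}\le C$ for a complex Gaussian $a$ with any mean and variance at least $1/2$. Thus $\mathbb E|N(F^{y'})-N(F^y)|\le C\varepsilon$ whenever $|y'-y|\le\varepsilon\le 1$. For the same reason $\mathbb E|N(F)-N(F_\infty)|\to0$ as $n\to\infty$. Integrating over $y'$ with respect to the law of $\ell$, we obtain
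$$\mathbb P\big(N(F^y)\le c_0r^2\big)\le C\varepsilon+C\varepsilon^{-16}\Big(\mathbb P\big(N(F_\infty)\le c_0r^2+2\big)+o(1)\Big).$$
Take $c_0=c_1^2/8$, apply (4), and choose $\varepsilon=e^{-c'r^4}$ with $c'$ small. ∎

**Lemma 2.2.** *Consider at most four sets at mutual distances at least $r/5$, and assign $F$ or $G$ to each. Let $\mathbf x=(x_i)$ be a tuple of distinct points, each ranging over a prescribed one of these sets, with at most two points per set. Let $f_i$ be the polynomial assigned to the set of $x_i$. Let $a_i\ge0$ be exponents whose sum over each set is at most $2$.*

*Then the law $\mathbb P^{\mathbf x}$ of $(F,G)$ given that all $f_i(x_i)$ vanish is a pinning, and for every measurable $Y\ge0$,*
$$\mathbb E_t\sum_{\mathbf x:\,f_i(x_i)=0}\frac{Y(\mathbf x,F,G)}{\prod_i|f_i^{[1]}(x_i)|^{a_i}}\le C\int\mathbb E^{\mathbf x}\big[Y(\mathbf x,F,G)^2\big]^{1/2}d\mathbf x.$$

*Proof.* By the Kac–Rice formula [1], the left side equals
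$$\int\delta(\mathbf x)\,\mathbb E^{\mathbf x}\Big[Y\prod_i|f_i^{[1]}(x_i)|^{2-a_i}\Big]d\mathbf x,$$
where $\delta(\mathbf x)$ is the density of $(f_i^{[0]}(x_i))_i$ at $0$.

Call two points $x$ and $x+y$ of the tuple a close pair if $|y|\le1$. For a close pair, replace the two values by $f_x(0)$ and $\int_0^1f_x'(\tau y)d\tau$. In the limit $n\to\infty$ these are uncorrelated, with variances in $[1,e]$. Two values in the same set that do not form a close pair have correlation at most $e^{-1/2}$. Covariances between different sets tend uniformly to zero as $r\to\infty$.

The covariance matrix of the modified vector thus has its spectrum in $[c,C]$, and its mean tends to zero with $n$. Hence $\mathbb P^{\mathbf x}$ is a pinning, and $\delta(\mathbf x)\le C\prod|y|^{-2}$, the product being over close pairs.

For a close pair, $f_x(0)=f_x(y)=0$ implies $|f^{[1]}(x)|\le|y|\int_0^1|f_x''(\tau y)|d\tau$, and symmetrically at $x+y$. By Lemma 2.1(i), both derivatives have $L^m(\mathbb P^{\mathbf x})$ norm at most $C_m|y|$. Their exponents $2-a_i$ add up to at least $2$. The other derivatives have bounded moments, and Hölder's inequality concludes. ∎

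Moving a zero amounts to dividing by a linear factor. We extend this division to a linear operator by
$$T_xf(y)=\frac{f(y)-f(x)e^{\bar x(y-x)}}{y-x}.$$

**Lemma 2.3.** *We have $\|T_x-T_b\|_{HS}^2\le C\log(2+|x-b|)$. Moreover, $\sum_{k<n}\langle T_xe_k,e_k\rangle\to-\bar x$ locally uniformly as $n\to\infty$.*

*Proof.* The squared Hilbert–Schmidt norm is $\frac1\pi\int\mathbb E|(T_x-T_b)F_\infty(y)|^2e^{-|y|^2}dy$. A direct computation gives
$$\mathbb E|T_xF_\infty(y)|^2e^{-|y|^2}=\frac{1-e^{-|y-x|^2}}{|y-x|^2}.$$
So the region $|y-x|\le2|x-b|+2$ contributes at most $C\log(2+|x-b|)$. Outside it, the integrand is at most $C(|x-b|^2|y-x|^{-4}+e^{-|y-x|^2/4})$, whose integral is bounded.

Next, $(y^k-x^k)/(y-x)$ has degree less than $k$. Hence $\langle T_xe_k,e_k\rangle=-g_kx^k$, where the $g_k$ are the Taylor coefficients of $g(y)=(e^{\bar x(y-x)}-1)/(y-x)$. Finally, $\sum_kg_kx^k=g(x)=\bar x$. ∎

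The operator $T_x$ itself is not Hilbert–Schmidt. This is why zeros will be moved in pairs.

### 2.4. The interpolation formula

Let $|t|<1$ and label the roots $\mathbf z$ of $F$ and $\mathbf w$ of $G$ at random. Their joint density is
$$\gamma_t=c_{n,t}|\Delta(\mathbf z)|^2|\Delta(\mathbf w)|^2e^{-Q},\qquad Q=\sum_{k<n}\frac{|\zeta_k|^2+|\eta_k|^2-2\operatorname{Re}(\bar t\zeta_k\bar\eta_k)}{1-|t|^2},$$
where $\Delta(\cdot)$ is the Vandermonde determinant. Let $K_n(z,w)=\sum_{k<n}e_k(z)\overline{e_k(w)}$. Given two coordinates $z,z'$ of $\mathbf z$ and two coordinates $w,w'$ of $\mathbf w$, possibly equal, put
$$W=\gamma_t\,\frac{K_n(z,w)}{F'(z)\overline{G'(w)}}\,\frac{\overline{K_n(z',w')}}{\overline{F'(z')}G'(w')},$$
$$\partial_1=\frac\partial{\partial z},\qquad\partial_2=\frac\partial{\partial\bar w},\qquad\partial_3=\frac\partial{\partial\bar z'},\qquad\partial_4=\frac\partial{\partial w'}.$$
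Up to a constant, $\Delta(\mathbf z)/F'(z)$ is the Vandermonde determinant of the roots other than $z$. Hence $W$ is $e^{-Q}$ times a polynomial in the roots and their conjugates. It is a Schwartz function, since the roots are bounded by $C_n(1+|\zeta|+|\eta|)$.

**Proposition 2.4.** *If $\Psi$ is a smooth bounded function of the roots with bounded derivatives, then for $|t|<1$,*
$$\partial_t\partial_{\bar t}\,\mathbb E_t\Psi=\sum_{z,w,z',w'}\int W\,\partial_1\partial_2\partial_3\partial_4\Psi\ d\mathbf z\,d\mathbf w,\tag{8}$$
*where the sum runs over all choices of the four coordinates.*

*Proof.* On the Gaussian density of $(\zeta,\eta)$, the derivative $\partial_t$ acts as $\sum_k\partial_{\zeta_k}\partial_{\bar\eta_k}$ and $\partial_{\bar t}$ acts as $\sum_k\partial_{\bar\zeta_k}\partial_{\eta_k}$, as one sees on the characteristic function. Where the roots are distinct,
$$\partial_{\zeta_k}=-\sum_z\frac{e_k(z)}{F'(z)}\partial_z .$$
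This vector field is divergence free for the Lebesgue measure on coefficients, which is proportional to $|\Delta(\mathbf z)|^2d\mathbf z$. Thus, for every smooth $g$,
$$|\Delta(\mathbf z)|^2\,\partial_{\zeta_k}g=-\sum_z\partial_z\Big(\frac{e_k(z)}{F'(z)}|\Delta(\mathbf z)|^2g\Big).$$
Apply this identity and its three analogues. The coefficients of the four operators are holomorphic in $\mathbf z$, $\bar{\mathbf w}$, $\bar{\mathbf z}$ and $\mathbf w$ respectively, so each commutes with the other three derivatives. We get $\partial_t\partial_{\bar t}\gamma_t=\sum\partial_1\partial_2\partial_3\partial_4W$ where the roots are distinct, and everywhere by continuity. Integration by parts gives (8). ∎

We combine (8) with Green's formula: for $0<t_0<1$,
$$\frac1{2\pi}\int_0^{2\pi}\mathbb E_{t_0e^{i\tau}}\Psi\,d\tau-\mathbb E_0\Psi=\frac2\pi\int_{|t|<t_0}\partial_t\partial_{\bar t}\mathbb E_t\Psi\ \log\frac{t_0}{|t|}\,d\mu(t).\tag{9}$$

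## 3. β-mixing of the zeros

With $\kappa$ as in (3), define
$$\mathcal I(A,B)=\int_{A\times B}\kappa^2+\int_A\Big(\int_B\kappa\,dw\Big)^2dz+\int_B\Big(\int_A\kappa\,dz\Big)^2dw+\Big(\int_{A\times B}\kappa\Big)^2 .$$
For $r\ge1$, the integrals of $\kappa(0,\cdot)$ and $\kappa(0,\cdot)^2$ outside $D_r$ are at most $Cr^2e^{-r^2/2}$ and $Cr^4e^{-r^2}$. Consequently,
$$\mathcal I(A,B)\le C\big(\mu(A)+\mu(A)^2\big)r^4e^{-r^2}\qquad\text{if }\operatorname{dist}(A,B)\ge r\ge 1.\tag{10}$$
In view of (3), our main result controls the dependence between distant sets by the second order intensity alone, up to a remainder.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $r\ge1$ and all Borel sets $A,B\subset\mathbb C$ with $\mu(A)<\infty$ and $\operatorname{dist}(A,B)>r$,*
$$\beta(A,B)\le C\,\mathcal I(A,B)+C\mu(A)e^{-2r^2}.$$

The proof rests on two lemmas, which treat $|t|\le t_0$ and the passage from $t_0$ to $1$. They use the scales
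$$R=e^{3r^2},\qquad M=e^{r^3},\qquad s=e^{-r^{7/2}},\qquad t_0=(1+s^2)^{-1/2}.$$
For large $r$, each of $R$, $M$, $1/s$, $e^{cr^4}$ exceeds any fixed power of the previous one.

In both lemmas, $A\subset D_R$ and $B$ are nonempty bounded open sets with $\operatorname{dist}(A,B)\ge r$, and $\Phi$ is a test function. Put
$$U=\{r/5<\operatorname{dist}(\cdot,A)<2r/5\},\qquad V=\{3r/5<\operatorname{dist}(\cdot,A)<4r/5\}.$$
The sets $A,U,V,B$ are at mutual distances at least $r/5$, and the first three lie in $D_{2R}$.

For $\alpha\in\mathbb Z^2\cap D_{2R+1}$, let $u_\alpha$ and $v_\alpha$ be points nearest to $\alpha$ among those at distance $3r/10$ and $7r/10$ from $A$, respectively. Fix a smooth $\phi$ with $1_{D_{1/40}}\le\phi\le1_{D_{1/20}}$, and set
$$\phi_\alpha(x)=\phi\Big(\frac{x-u_\alpha}r\Big),\qquad\tilde\phi_\alpha(x)=\phi\Big(\frac{x-v_\alpha}r\Big).$$
These functions are supported in $U$ and $V$ respectively.

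**Lemma 3.2.** *We have $|u_\Phi(t_0)-u_\Phi(0)|\le C\,\mathcal I(A,B)+C\mu(A)/M$.*

*Proof.* Let $|t|\le t_0$ and $\sigma=\sqrt{1-|t|^2}\ge s/2$.

*Step 1: a cutoff.* Put
$$\Sigma_\alpha=r^{-2}\sum_{Z(F)}\phi_\alpha,\qquad\tilde\Sigma_\alpha=r^{-2}\sum_{Z(G)}\tilde\phi_\alpha,\qquad\theta=\prod_\alpha\vartheta(\Sigma_\alpha)\vartheta(\tilde\Sigma_\alpha),$$
where $\vartheta$ is smooth with values in $[0,1]$, vanishes on $(-\infty,c_0/2]$ and equals $1$ on $[c_0,\infty)$. Let $H$ be the event that some $\Sigma_\alpha$ or $\tilde\Sigma_\alpha$ is at most $c_0$. Then $1-\theta\le1_H$, and each partial derivative of $\theta$ in the roots, of order between one and four, is at most $CR^81_H$.

By Lemma 2.1(ii), $H$ has probability at most $e^{-cr^4}$ under every pinning. Since $|\Phi|\le|Z(F)\cap A|$, Lemma 2.2 gives
$$|\mathbb E_t\Phi-\mathbb E_t[\Phi\theta]|\le\mu(A)/M.\tag{11}$$

*Step 2: integration by parts.* Apply (8) to $\Phi\theta$. Write
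$$(x_1,x_2,x_3,x_4)=(z,w,z',w'),\qquad(f_1,f_2,f_3,f_4)=(F,G,F,G),$$
and $\partial_S=\prod_{i\in S}\partial_i$ for $S\subset\{1,2,3,4\}$. By Leibniz's rule, we have to bound the sums of the integrals $\int W\,\partial_{S^c}\theta\,\partial_S\Phi$.

Let $\Phi_S=\sum_{J\subset S}(-1)^{|J|}\Phi^J$, where $\Phi^J$ is $\Phi$ evaluated after deleting the roots $x_i$, $i\in J$. We have $\partial_S\Phi=\partial_S\Phi_S$ and $|\Phi_S|\le16$. Moreover, $\Phi_S$ vanishes unless $F$ has a zero in $A$ and, for each $i\in S$, the point $x_i$ lies in $A$ ($i$ odd) or in $B$ ($i$ even). Likewise, on the support of $\partial_{S^c}\theta$, each $x_i$ with $i\notin S$ lies in $U$ ($i$ odd) or in $V$ ($i$ even).

For each $i\in S$ we now select a partner $b_i$ among the roots of $f_i$. Let $(\lambda_\alpha)_{\alpha\in\mathbb Z^2}$ be a smooth partition of unity made of translates of one nonnegative function supported in $D_1$. Define
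$$q_1=\sum_\alpha\lambda_\alpha(z)\frac{\phi_\alpha(b_1)}{r^2\Sigma_\alpha},\qquad q_2=\sum_\alpha\lambda_\alpha(z)\frac{\tilde\phi_\alpha(b_2)}{r^2\tilde\Sigma_\alpha},$$
and define $q_3,q_4$ in the same way with $z',b_3,b_4$. On the support of $\theta$, and for $z,z'\in D_{2R}$, the sum of $q_i$ over all choices of $b_i$ is $1$.

There, $q_i$ and its partial derivatives of order at most four are bounded by $C\hat q_i$. Here $\hat q_i$ is $r^{-2}$ times the indicator that $b_i$ lies in a union of boundedly many discs of radius $r/20$, determined by $z$ or $z'$. In particular
$$\hat q_i\le1,\qquad\int\hat q_i\,db_i\le C.\tag{12}$$

Set
$$\nabla_1=\partial_z-\partial_{b_1},\quad\nabla_2=\partial_{\bar w}-\partial_{\bar b_2},\quad\nabla_3=\partial_{\bar z'}-\partial_{\bar b_3},\quad\nabla_4=\partial_{w'}-\partial_{b_4}.$$
The function $\Phi_S$ is locally constant in any root lying in $U\cup V$. Hence $\partial_S\Phi_S=\nabla_S\Phi_S$ wherever $\prod_{i\in S}q_i\ne0$, and
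$$\int W\,\partial_{S^c}\theta\,\partial_S\Phi=(-1)^{|S|}\sum_{(b_i)_{i\in S}}\int\Phi_S\,\nabla_S\Big(W\,\partial_{S^c}\theta\prod_{i\in S}q_i\Big).\tag{13}$$

*Step 3: derivatives of $W$.* We work at a point with distinct roots where the last integrand is nonzero. Put $d_1=d_2=|z-w|$ and $d_3=d_4=|z'-w'|$, all at least $r/5$. For $i\in S$ let $\psi_i=(T_{x_i}-T_{b_i})f_i$.

Consider $i=1$. We have $\nabla_1F=-\psi_1$. Apart from $e^{-Q}$, the operator $\nabla_1$ acts only on the factors $K_n(z,w)$ and $\Delta(\mathbf z)/F'(z)$ of $W$, since the other factors are antiholomorphic in $\mathbf z$. This remains true when $z'$ is the same coordinate as $z$ or $b_1$. Therefore
$$\frac{\nabla_1W}W=\frac{\partial_zK_n(z,w)}{K_n(z,w)}-\frac{F''(b_1)}{2F'(b_1)}+\frac1{b_1-z}+\langle\psi_1,\xi\rangle,\qquad\xi=\sigma^{-2}\sum_{k<n}(\zeta_k-t\eta_k)e_k.$$

Regard $z$ and $b_1$ as fixed points. The coefficients of $\xi$ satisfy $\mathbb E_t\zeta_k\bar\xi_k=1$ and $\mathbb E_t|\xi_k|^2=\sigma^{-2}$. By Lemma 2.3 and Wick's formula,
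$$\langle\psi_1,\xi\rangle=\bar b_1-\bar z+o(1)+\Xi_1,$$
where $o(1)$ is deterministic and $\Xi_1$ is a centred Gaussian polynomial of degree two, with $L^2$ norm at most $\sigma^{-1}\|T_z-T_{b_1}\|_{HS}$. Since $K_n(z,w)\to e^{z\bar w}$, identity (2) yields
$$\frac{\nabla_1W}W=\bar w-\bar z-\frac{F^{[2]}(b_1)}{2F^{[1]}(b_1)}+\Xi_1+O(1).$$
The other indices are treated by conjugation and by exchanging $F$ and $G$, which defines $\Xi_2,\Xi_3,\Xi_4$.

For $i\ne j$, only the two kernels and $Q$ contribute to $\nabla_i\nabla_j\log W$, so
$$|\nabla_i\nabla_j\log W|\le2+\sigma^{-2}\|\psi_i\|\|\psi_j\|.$$
Derivatives of $\log W$ with three distinct indices vanish. Indeed, each kernel is affected by only two of the operators, $Q$ is quadratic, and each of $\zeta,\bar\eta,\bar\zeta,\eta$ is affected by only one operator. Define
$$N_i=\big(d_i+|\Xi_i|+\sigma^{-1}\|\psi_i\|\big)|f_i^{[1]}(b_i)|+|f_i^{[2]}(b_i)|.$$
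The preceding bounds give $|\nabla_JW|\le C|W|\prod_{i\in J}N_i/|f_i^{[1]}(b_i)|$ for $J\subset S$, and each factor in this product is at least $1$. Using (2) once more, we bound the last integrand in (13) by
$$C\gamma_t\,|\Phi_S|\,\big(1_{\{|S|=4\}}+R^81_H\big)\,\frac{e^{-(d_1^2+d_3^2)/2}}{\prod_{i=1}^4|f_i^{[1]}(x_i)|}\prod_{i\in S}\frac{\hat q_iN_i}{|f_i^{[1]}(b_i)|}.\tag{14}$$
By Lemmas 2.1(i) and 2.3, for fixed positions of the points and any pinning,
$$\|N_i\|_{L^m}\le C_m\Big(d_i+\sigma^{-1}\sqrt{\log(2+|x_i-b_i|)}\Big).\tag{15}$$

*Step 4: summation.* Among the $x_i$ and $b_i$, at most two lie in each of $A,U,V,B$, and each appears with exponent one in the denominator of (14). Two coinciding roots count as one point with exponent two. If no $x_i$ lies in $A$, we use $|\Phi_S|\le16|Z(F)\cap A|$, which adds a point of $A$ with exponent zero. In all cases Lemma 2.2 applies, with $F$ assigned to $A,U$ and $G$ to $V,B$.

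Consider first the terms containing $1_H$. One point of $A$ contributes the factor $\mu(A)$. The other points of $A\cup U\cup V$ range over $D_{2R}$. The points of $B$ are integrated against the Gaussian factor in (14), and (15) is at most $C_md_iR/s$. By Hölder's inequality these terms add up to at most
$$C\mu(A)R^Cs^{-4}e^{-cr^4}\le\mu(A)/M.$$

In the remaining term, $z,z'\in A$ and $w,w'\in B$, so $d_i\ge r$. The segment $[z,w]$ contains points at distance $3r/10$ and $7r/10$ from $A$, and so does $[z',w']$. By the choice of $u_\alpha$ and $v_\alpha$, it follows that $|x_i-b_i|\le3d_i$ whenever $\hat q_i\neq0$. Thus (15) is at most
$$C_md_i\Big(1+\frac{\sqrt{\log r}}{r\sigma}\Big).$$
By (12), integration over the partners, distinct or not, contributes a constant. The four cases, according to whether $z=z'$ and whether $w=w'$, give the four terms of $\mathcal I(A,B)$. Altogether,
$$\big|\partial_t\partial_{\bar t}\mathbb E_t[\Phi\theta]\big|\le C\Big(1+\frac{\log^2r}{r^4(1-|t|^2)^2}\Big)\mathcal I(A,B)+\frac{\mu(A)}M.$$

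Finally,
$$\int_{|t|<t_0}\frac{\log(1/|t|)}{(1-|t|^2)^2}\,d\mu(t)\le C\log\frac1s=Cr^{7/2}.$$
Insert these bounds in (9), use (11), and let $n\to\infty$. Since $u_\Phi$ is radial, the lemma follows. ∎

The last integral diverges as $t_0\to1$, so the rest of the interpolation needs a different argument. We use a change of variables.

**Lemma 3.3.** *We have $|u_\Phi(1)-u_\Phi(t_0)|\le C\mu(A)/M$.*

*Proof.* Under $\mathbb P_{t_0}$, write $F/t_0=G+sh$. The polynomial $h$ is independent of $G$. Its coefficients are independent standard Gaussians, except for the last, which is a constant in $[0,1]$. We shall move the roots of $G$ so that they agree with those of $F$ in $A$ and are unchanged in $B$.

*Step 1: a good event.* Put
$$Y_1=\int\frac{|G^{[0]}|^2+|h^{[0]}|^2}{(1+|x|)^3}dx,\qquad Y_2=\int_{|x|>4R}\frac{|G^{[0]}(x)|^2}{x^2}dx .$$
Clearly $\mathbb EY_1\le C$. Integration in polar coordinates gives $Y_2=\sum_{k\le n-2}m_k\eta_{k+2}\bar\eta_k$, with $\eta_n=1$ and $0\le m_k\le\pi/(k+1)$. The summands are orthogonal, so $\mathbb E|Y_2|^2\le C$.

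Let $\mathcal G$ be the event that

- (a) $Y_1\le M$, $|Y_2|\le M$ and $\sum_{Z(G)}\phi_0\ge1$;
- (b) $|F^{[1]}|\ge1/M$ on $Z(F)\cap A$;
- (c) $|G^{[1]}|\ge1/M$ on $Z(G)\cap D_{3R}$.

We claim that
$$\mathbb P_{t_0}\big(Z(F)\cap A\ne\emptyset,\ \mathcal G^c\big)\le C\mu(A)/M.\tag{16}$$
For (a) and (b), this follows from Lemma 2.1 and from Lemma 2.2 with one point, of exponent $0$ and $1$ respectively. For (c), the covariance matrix of $(F^{[0]}(z),G^{[0]}(v))$ has determinant
$$1-t_0^2e^{-|z-v|^2}+o(1)\ge c\min(1,s^2+|z-v|^2),$$
and conditioning this vector to vanish is a pinning for large $n$. By the Kac–Rice formula, the expected number of pairs $z\in Z(F)\cap A$, $v\in Z(G)\cap D_{3R}$ with $|G^{[1]}(v)|<1/M$ is at most $C\mu(A)M^{-2}(R^2+\log(1/s))$. This proves (16).

*Step 2: the map.* Fix $h$ and a root vector of $G$ for which $\mathcal G$ holds. By (1) and (a), $|G^{[0]}|$ and $|h^{[0]}|$ are at most $M$ on $D_{5R}$. Let $I$ be the set of labels of the roots in $D_{3R}$, and let $v$ be such a root. Cauchy's estimates on $D(v,1/R)$ and (c) give
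$$\Big|\frac{G(x)}{(x-v)G'(v)}-1\Big|\le\frac1M,\qquad\Big|\frac{h(x)}{G'(v)}\Big|\le CM^2\qquad\text{for }|x-v|\le M^{-4}.\tag{17}$$
In particular these roots are $M^{-4}$-separated, and $|I|\le M^9$.

Move each root $v$ with label in $I$ to a point $\hat v\in D(v,M^{-20})$, and call $\hat G$ the new polynomial, with the same leading coefficient. By (17),
$$\frac{\hat G(x)}{(x-\hat v)G'(v)}=1+O(1/M)\qquad\text{for }|x-v|\le M^{-4}/2.\tag{18}$$
By Rouché's theorem, $\hat G+sh$ has exactly one root $v^*$ in this disc, and $|v^*-\hat v|\le CsM^2$. This root depends holomorphically on the moved roots. Hence the partial derivatives of $v^*-\hat v$ are $O(sM^{22})$ on the polydisc of radius $M^{-20}/2$.

Let $\chi$ be smooth, with values in $[0,1]$ and $|\nabla\chi|\le C$, equal to $1$ within distance $1$ of $A$ and to $0$ beyond distance $2$. On that polydisc, define a map $\mathcal T$ of root vectors by
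$$\mathcal Tv=v+\chi(v)(v^*-v)-\frac{\phi_0(v)}{\sum_{v'}\phi_0(v')}\sum_{v'}\chi(v')(v'^*-v'),$$
where $v,v'$ now denote the current roots. Only roots in $D_{2R}$ move, and the sum of the roots is preserved. The map $\mathcal T-\mathrm{id}$ and its first derivatives are $O(sM^C)$, so the Jacobian of $\mathcal T$ is $1+O(sM^C)$.

The map $\mathcal T$ is injective on $\mathcal G$. Indeed, two good root vectors with the same image have the same set $I$, agree outside $I$, and differ by $O(sM^C)$. They lie in a common polydisc, on which $\mathcal T-\mathrm{id}$ is a strict contraction, so they coincide.

Let $\tilde G$ be the polynomial with roots $\mathcal Tv$ and the same leading coefficient as $G$. On $\mathcal G$,
$$Z(\tilde G)\cap B=Z(G)\cap B,\qquad Z(\tilde G)\cap A=Z(F)\cap A.\tag{19}$$
The first equality is clear. If $\mathcal Tv\in A$, then $\chi(v)=1$ and $\phi_0(v)=0$, so $\mathcal Tv=v^*\in Z(F)$. Conversely, let $z\in Z(F)\cap A$. By (b), the estimates (17) hold for $F$ at $z$, up to constants. Rouché's theorem provides a root $v$ of $G$ within $CsM^2$ of $z$, and then $z=v^*=\mathcal Tv$.

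*Step 3: the change of density.* The roots of $G$ have density proportional to $|\Delta|^2e^{-\|G\|^2}$. Move them one at a time. When $v$ is moved, $\Delta$ is multiplied by the ratio of the values of the function (18) at the new and old positions. By Cauchy's estimate this ratio is $1+O(sM^C)$. So the total change of $|\Delta|^2$ is also a factor $1+O(sM^C)$.

To compare the norms, suppose first that $|x|>4R$. Because the sum of the roots is preserved, the expansion of $\log(\tilde G/G)$ in powers of $1/x$ has no first order term. Thus
$$|\tilde G(x)/G(x)|^2-1=2\operatorname{Re}(a x^{-2})+O(sM^C|x|^{-3}),\qquad|a|\le sM^C.$$
This region contributes $O(sM^C(Y_1+|Y_2|))$ to $\|\tilde G\|^2-\|G\|^2$.

For $|x|\le4R$ outside the discs $D(v,M^{-4}/2)$, we have $\tilde G/G=1+O(sM^C)$, and hence $|(\tilde G-G)^{[0]}|=O(sM^C)$. The maximum principle extends this bound inside the discs. Therefore $\|\tilde G\|^2-\|G\|^2=O(sM^C)$.

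*Step 4: conclusion.* Let $\Psi(\omega,\omega')\in[0,1]$ be a measurable function of $\omega\cap A$ and $\omega'\cap B$ that vanishes when $\omega\cap A=\emptyset$. Given $h$, use (19) and change variables by $\mathcal T$. Steps 2 and 3 give
$$\mathbb E_{t_0}[\Psi1_{\mathcal G}]\le(1+sM^C)\,\mathbb E_1\Psi.$$
Together with (16) and $\mathbb E_1\Psi\le C\mu(A)$, this yields
$$\mathbb E_{t_0}\Psi\le\mathbb E_1\Psi+C\mu(A)/M.$$
The law of $F$ does not depend on $t$, so the same inequality applied to $1_{\{\omega\cap A\ne\emptyset\}}-\Psi$ gives the reverse bound. Apply this to the positive and negative parts of $\Phi$ and let $n\to\infty$. ∎

*Proof of Theorem 3.1.* By (5), $\beta(A,B)\le\mu(A)$, so we may assume that $r$ is large. By continuity we may assume that $A$ and $B$ are bounded.

Suppose first that $A$ lies in a disc of radius $R$, which we centre at $0$ by stationarity. By outer regularity, $A$ and $B$ can be enlarged to bounded open sets, still at distance more than $r$ and with the first one inside $D_R$, at an arbitrarily small cost in $\mu(A)$ and $\mathcal I(A,B)$. Then (7) and the two lemmas give
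$$\beta(A,B)\le C\,\mathcal I(A,B)+C\mu(A)/M.\tag{20}$$

For general $A$, consider a periodic array of squares of side $R$ separated by corridors of width $3r$. Averaging over translations, we can place it so that the part $A_0$ of $A$ in the corridors has area at most $6r\mu(A)/R$. Let $A_1,\dots,A_m$ be the parts of $A$ in the squares, and let $A_j'=\bigcup_{l>j}A_l$. Apply (6) to $A_1,\dots,A_m,B$, and again after forgetting $B$. With (5), this gives
$$\beta(A,B)\le\mu(A_0)+2\sum_{j\geq 1}\beta(A_j,B\cup A_j').$$
Each summand satisfies (20). Moreover,
$$\mathcal I(A_j,B\cup A_j')\le2\mathcal I(A_j,B)+2\mathcal I(A_j,A_j'),\qquad\sum_j\mathcal I(A_j,B)\le\mathcal I(A,B).$$
Finally, (10) and $\mu(A_j)\le R^2$ give $\mathcal I(A_j,A_j')\le C\mu(A_j)R^2r^4e^{-9r^2}$. Each of $r/R$, $1/M$ and $R^2r^4e^{-9r^2}$ is $O(e^{-2r^2})$, which completes the proof. ∎

## 4. Application to the mixing rate

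Theorem 3.1 gives the following rate, which cannot be improved.

**Theorem 4.1.** *There are absolute constants $C,c>0$ such that, for all $0<p<\infty$ and $r\ge1$,*
$$\beta_{p,\infty}(r)\le C(p+p^2)\,r^4e^{-r^2}.$$
*For all $p,q>0$ and all $r$ larger than a constant depending on $p$ and $q$,*
$$\beta_{p,\infty}(r)\ge c\min(p,1)\,r^4e^{-r^2}\qquad\text{and}\qquad\beta_{p,q}(r)\ge c\,e^{-r^2}.$$

We do not claim that the dependence on large $p$ is optimal. For finite $q$, the theorem determines the rate only up to a power of $r$. The lower bounds come from the next lemma.

**Lemma 4.2.** *Let $A$ be a disc of radius $1/r$, and let $B$ be either a disc of radius $1/r$ or an open annulus of width $1/r$ concentric with $A$. Assume that $r\le|z-w|\le r+5/r$ on $A\times B$. Then*
$$\beta(A,B)\ge c\,\mu(A)\mu(B)\,r^4e^{-r^2}.$$

*Proof.* Both areas are bounded by a constant. Choose $g\in C_c^\infty(A)$ and $g'\in C_c^\infty(B)$ with values in $[0,1]$, with derivatives of order $j\le2$ bounded by $Cr^j$, and with $\int g\ge c\mu(A)$ and $\int g'\ge c\mu(B)$. Put $\varepsilon=\mu(A)\mu(B)r^4e^{-r^2}$. By (3),
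$$\operatorname{Cov}\Big(\sum_Xg,\sum_Xg'\Big)\ge c\varepsilon.$$

To replace these statistics by bounded ones, let $\varphi_L(x)=L\sin(x/L)$ for $L\ge1$, and set
$$\Phi_L(\omega,\omega')=\varphi_L\Big(\sum_\omega g\Big)\varphi_L\Big(\sum_{\omega'}g'\Big).$$
We have $|\varphi_L'|\le1$, $|\varphi_L'(x)-1|\le|x|/L$ and $|\varphi_L''|\le1/L$. For $L'>L$, the derivative $\partial_1\partial_2\partial_3\partial_4(\Phi_L-\Phi_{L'})$ vanishes unless $z,z'\in A$ and $w,w'\in B$. In that case its modulus is at most
$$\frac{Cr^4}L\Big(1+1_{\{z=z'\}}|Z(F)\cap A|+1_{\{w=w'\}}|Z(G)\cap B|\Big).$$
Insert this in (8). At most two distinct points occur in each set, with exponents adding up to two, so Lemma 2.2 gives
$$|\partial_t\partial_{\bar t}\mathbb E_t(\Phi_L-\Phi_{L'})|\le C\varepsilon/L$$
uniformly in $|t|<1$. Apply (9), and let $n\to\infty$, then $t_0\to1$, then $L'\to\infty$. We find that $\mathbb E\Phi_L(X,X)-\mathbb E\Phi_L(X,X')$ differs from the covariance above by at most $C\varepsilon/L$. Taking for $L$ a large absolute constant and using $|\Phi_L|\le L^2$ proves the lemma. ∎

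*Proof of Theorem 4.1.* The upper bound follows from Theorem 3.1 and (10). The bound on $\beta_{p,q}(r)$ is Lemma 4.2 for two discs.

For the remaining bound, take $A=D_{1/r}$ and $B=\{r+2/r<|w|<r+3/r\}$. Lemma 4.2 and (7) provide a test function with
$$|\mathbb E\Phi(X,X)-\mathbb E\Phi(X,X')|\ge cr^2e^{-r^2}.$$
Take $m=\lfloor\min(p,1)r^2/\pi\rfloor$ translates $(A_j,B_j,\Phi_j)$ of $(A,B,\Phi)$. The union of the $A_j$ has area at most $p$. The function
$$\Psi(\omega,\omega')=\sum_{j=1}^m\Phi_j(\omega,\omega')\prod_{l\ne j}1_{\{\omega\cap A_l=\emptyset\}}$$
is bounded by $1$, since at most one summand is nonzero.

Let the distances between the translates tend to infinity. By (6) and the upper bound, the restrictions of $X$ to the sets $A_j\cup B_j$ become independent in total variation. Hence $\mathbb E\Psi(X,X)-\mathbb E\Psi(X,X')$ converges to
$$m\,\mathbb P(X\cap A=\emptyset)^{m-1}\big(\mathbb E\Phi(X,X)-\mathbb E\Phi(X,X')\big).$$
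As $\mathbb P(X\cap A\ne\emptyset)\le r^{-2}$, the middle factor is at least $1-1/\pi$. The result follows. ∎

Theorem 4.1 and (6) give an exact form of almost independence. If $A_1,\dots,A_m$ have areas at most $p$ and mutual distances greater than $r\ge1$, then the configurations $X\cap A_j$ can be coupled with independent ones having the same laws, so that they all coincide with probability at least $1-Cm(p+p^2)r^4e^{-r^2}$. The mixing hypotheses of Bolthausen's theorem [5] also hold for the lattice translates of any measurable statistic of bounded range.

Finally, we return to the setting of Ghosh and Peres. Although the zeros outside $D_L$ determine the number and the sum of those inside, their influence is confined to a thin boundary layer.

**Proposition 4.3.** *Let $r=a\sqrt{\log L}$ with $a>0$ fixed. As $L\to\infty$, the coefficient $\beta(D_{L-r},\mathbb C\setminus D_L)$ tends to $0$ if $a>\sqrt2$, and to $1$ if $a<1/\sqrt2$.*

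*Proof.* For these two sets, $\int_{A\times B}\kappa\le CLre^{-r^2/2}$, and so $\mathcal I(A,B)\le CL^2r^4e^{-r^2}$. Theorem 3.1, applied with $r-1$, gives the first assertion.

For the second, take
$$A_1=D(L-r-1/r,\,1/r),\qquad B_1=D(L+1/r,\,1/r),$$
and let $(A_j,B_j)$ be the images of this pair under the rotations by multiples of $2\pi/m$, where $m=\lfloor L/\log L\rfloor$. Different pairs are at distance more than $\log L$. By (6) and Theorem 4.1, each of the sequences $(X\cap A_j,X\cap B_j)_j$ and $(X\cap A_j,X'\cap B_j)_j$ is within $o(1)$, in total variation, of an independent sequence with the same marginals.

By Lemma 4.2, there is an event for the first pair whose probabilities under the two laws differ by at least $cL^{-a^2}$. Since $mL^{-2a^2}\to\infty$, Chebyshev's inequality shows that the frequency of the rotated events distinguishes the two laws with probability tending to one. ∎
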